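# Optimal Rates of Convex Aggregation for Conformal Prediction Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to combine $L$ regression estimators for conformal prediction is to take the convex combination whose band is narrowest on $n$ held-out observations. For point prediction, the analogous rule is known to be rate optimal. We ask whether this is also true for prediction bands, and show that it is not. We determine, up to constants, the minimax rate of coverage loss plus excess width for every $L$ and every Hölder smoothness $\beta$ of the conditional density of the response. It equals $L^{1/4}/\sqrt n$ for small $L$ and $(\log L/n)^{(1+\beta)/(3+2\beta)}$ for $L\ge n$. For $L\ge n$, width minimization attains only $(\log L/n)^{1/3}$, with or without recalibration, even when the noise is Gaussian and the true regression function is one of the candidates. For Lipschitz densities, restricting the weights to a coarse grid yields the optimal exponent $2/5$. A second method has finite sample coverage, has no tuning parameters, and is optimal for all $\beta$ simultaneously.

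## 1 Introduction

An analyst who needs a prediction interval usually has many fitted models at hand, and an average of several often predicts better than any single one. Split conformal prediction (Vovk et al., 2005; Lei et al., 2018) turns any fixed average into a band with guaranteed coverage. What remains is to choose the weights.

Yang and Kuchibhotla (2021, Section 5.2) choose the point of the simplex that makes the band narrowest on held-out data. Their efficiency first method (EFCP) reports that band, and their validity first method (VFCP) recalibrates it on a fresh sample. With $L$ models and $n$ observations, they bound the coverage loss of EFCP and the excess width of VFCP by a multiple of $\sqrt{L/n}$. These bounds treat the simplex as all of $\mathbb R^L$. The authors remark, without proof, that $\log L=o(n)$ should suffice for approximate coverage.

Later work has developed width minimization in several directions. Bai et al. (2022) and Le Bars and Humbert (2025) treat general function classes through uniform convergence. Luo and Zhou (2024) optimize simplex weights on classification scores, again with square root dependence on the number of scores. Liang et al. (2024) restore exact validity after selection without a further split. Fan et al. (2023) aggregate intervals by convex programming. To our knowledge, the optimal rate for competing with the best convex combination has not been studied.

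For point prediction the corresponding theory is classical. The optimal rate of convex aggregation under squared loss is $L/n$ for $L\le\sqrt n$ and $\sqrt{\log(eL/\sqrt n)/n}$ beyond (Nemirovski, 2000; Tsybakov, 2003). Empirical risk minimization over the simplex attains it (Lecué, 2013). It is therefore natural to expect that minimizing the empirical width is optimal for bands.

We show that this expectation fails. The optimal rate for bands depends on the smoothness $\beta\ge0$ of the conditional density, where $\beta=0$ means bounded residual densities. With $\gamma=2/(3+2\beta)$, it is

$$
\psi_\beta=\begin{cases}L^{1/4}/\sqrt n,& L\le n^{\gamma},\\[4pt]
\left\{\log(eL/n^{\gamma})/n\right\}^{(1+\beta)/(3+2\beta)},& L>n^{\gamma}.\end{cases}\tag{1}
$$

Width minimization attains $\psi_0$. This proves the remark of Yang and Kuchibhotla for bounded densities, and we show that it is false with no assumptions. However, once $L\gg n^{2/5}$, width minimization does no better than $\psi_0$ even with Gaussian noise. We give two methods that attain $\psi_\beta$, and a lower bound that applies to prediction sets of any shape.

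Two earlier results are closest to our bound for width minimization. For bounded densities, the margin bounds of Koltchinskii and Panchenko (2002, Theorem 4) give the rate $(\log L/n)^{1/4}$. Bartl and Mendelson (2023) prove a uniform Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in terms of Talagrand's $\gamma_1$ functional, which anticipates the term $L^{1/4}/\sqrt n$ up to a logarithm. They require increments that are subexponential relative to their $L_2$ norms, which bounded estimators need not satisfy with a uniform constant. Like them, we chain over quantile level sets. We combine this with Maurey's random rounding, which was used for aggregation by Nemirovski (2000) and for voting classifiers by Schapire et al. (1998).

**Organization.** Section 1.1 states the problem. Section 2 gives the exact rate of width minimization. Sections 3 and 4 present the two optimal methods, and Section 5 gives the lower bound and a comparison. Section 6 lists open questions. All proofs are in the supplement.

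### 1.1 Problem Formulation

Fix $\alpha\in(0,1)$ and a dictionary of functions $\mu_1,\dots,\mu_L:\mathcal X\to[-1,1]$, for example estimators trained on separate data. Let $\Theta$ be the probability simplex in $\mathbb R^L$, and put $\mu_\theta=\sum_\ell\theta_\ell\mu_\ell$. We observe independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each consisting of $n$ i.i.d. pairs $(X,Y)$ from $P$. Throughout, $L\ge2$, $n\ge1/\alpha$ and $\log(eL)\le n$.

With $P_n$ the empirical measure of $\mathcal D_1$, define

$$
B_{\theta,t}=\{(x,y):|y-\mu_\theta(x)|\le t\},\qquad F_\theta(t)=P(B_{\theta,t}),\qquad \widehat F_\theta(t)=P_n(B_{\theta,t}).
$$

Let $Q_\theta=F_\theta^{-1}(1-\alpha)$ and $Q^*=\inf_{\theta\in\Theta}Q_\theta$, so that the oracle width is $2Q^*$. Let $r=\lceil(n+1)(1-\alpha)\rceil$. The conformal half-width $T_\theta$ is the $r$-th smallest of the residuals $|Y_i-\mu_\theta(X_i)|$ in $\mathcal D_1$.

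For a measurable $C\subseteq\mathcal X\times\mathbb R$, let $\operatorname{Width}(C)$ be the $P_X$-average Lebesgue measure of its $x$-sections. The *coverage slack* and *width slack* of a procedure $\widehat C$ are

$$
\Delta_{\rm cov}(\widehat C)=\big(1-\alpha-\mathbb E P(\widehat C)\big)_+,\qquad
\Delta_{\rm wid}(\widehat C)=\big(\mathbb E\operatorname{Width}(\widehat C)-2Q^*\big)_+ .
$$

Our question is the following.

> How small can $\Delta_{\rm cov}+\Delta_{\rm wid}$ be made, uniformly over dictionaries? Does the narrowest empirical band achieve this?

We use three assumptions, with a constant $M\ge1$.

**(A1)** For every $\theta\in\Theta$, the residual $|Y-\mu_\theta(X)|$ has a density bounded by $M$.

**(A2)** For every $\theta\in\Theta$, this density is at least $1/M$ on $[Q_\theta-1/M,\,Q_\theta+1/M]$. Also $\mathbb EY^2\le M^2$.

**(A3)** For every $x$, the conditional density $y\mapsto f(y\mid x)$ has a derivative of order $\lceil\beta\rceil-1$ that is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

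Let $\mathcal P_0$ be the class of pairs (dictionary, $P$) satisfying (A1) and (A2). For $\beta>0$, let $\mathcal P_\beta$ be the subclass that also satisfies (A3).

Assumption (A2) serves only to convert errors in coverage into errors in width. The noise model in Section 5.2 of Yang and Kuchibhotla (2021) satisfies (A1) and (A3) with $\beta=1$. We do not assume symmetry, homoscedasticity, or any smoothness in $x$.

**Notation.** We write $[m]=\{1,\dots,m\}$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,M$. For $\Theta'\subseteq\Theta$, set

$$D(\Theta')=\sup_{\theta\in\Theta',\,t\ge0}|\widehat F_\theta(t)-F_\theta(t)|.$$

Ties in minimizations are broken by any measurable rule.

## 2 Width Minimization over the Simplex

Let $\widehat\theta$ minimize $T_\theta$ over $\Theta$. The EFCP band is $\widehat C^{\rm EF}=B_{\widehat\theta,T_{\widehat\theta}}$. The VFCP band $\widehat C^{\rm VF}$ has the same center, with its half-width recomputed on $\mathcal D_2$.

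**Theorem 1.** *Under (A1), $\mathbb ED(\Theta)\lesssim\psi_0$. Consequently $\Delta_{\rm cov}(\widehat C^{\rm EF})\lesssim\psi_0$, and with probability at least $1-\delta$,*

$$P(\widehat C^{\rm EF})\ge1-\alpha-C\psi_0-\sqrt{\log(1/\delta)/(2n)}.$$

*If (A2) also holds, then $\Delta_{\rm wid}(\widehat C^{\rm EF})\lesssim n^{-1/2}$ and $\Delta_{\rm wid}(\widehat C^{\rm VF})\lesssim\psi_0$.*

The proof is in Section S.1. In particular, EFCP is asymptotically valid whenever $\log L=o(n)$. Without a uniform density bound, it can fail once $L$ is a large multiple of $n$.

**Proposition 1.** *For all $n$ and $L$, there are a dictionary and a distribution, with $Y$ uniform on an interval and independent of $X$, such that $\mathbb EP(\widehat C^{\rm EF})\le Cn/L$.*

The next result shows that Theorem 1 is sharp in a very favorable model.

**Theorem 2.** *Suppose $L/n^{2/5}\to\infty$ and $\log L=o(n)$. For all large $n$, there are a dictionary containing the zero function and a distribution with $Y\sim N(0,1)$ independent of $X$, such that*

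$$\Delta_{\rm cov}(\widehat C^{\rm EF})\ge c\psi_0\qquad\text{and}\qquad\Delta_{\rm wid}(\widehat C^{\rm VF})\ge c\psi_0 .$$

Both results are proved in Section S.2. For each $\beta$, the example in Theorem 2 belongs to $\mathcal P_\beta$ when $M$ is large enough.

The exponent $1/3$ has a simple explanation. A convex hull can shift about $h^{-2}\log L$ groups of observations by $\pm h$, with arbitrary signs. About $nh$ observations lie within $h$ of the edges of the band. When $h\asymp(\log L/n)^{1/3}$ these two numbers agree, so the minimizer can capture those observations one at a time.

Recalibration restores coverage but not efficiency. Some parts of the simplex allow more of this overfitting than others, and the minimizer prefers them even when they predict worse.

## 3 Efficiency First Aggregation

The explanation above suggests removing the fine adjustments. For an integer $s\ge1$, let

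$$\Theta_s=\{\theta\in\Theta:\ s\theta\in\mathbb Z^L\}.$$

Its elements are the equally weighted ensembles of $s$ dictionary members, with repetition allowed. Such ensembles are already common in practice (Caruana et al., 2004).

> **Algorithm 1: Narrowest ensemble of a given size**
>
> **Input:** $\mathcal D_1$, the dictionary, $\alpha$, and an ensemble size $s$.
>
> 1. Compute $T_\theta$ for every $\theta\in\Theta_s$.
> 2. Return the narrowest of the bands $B_{\theta,T_\theta}$ as $\widehat C^{(s)}$.

**Theorem 3.** *Let $0\le\beta\le1$ and $s=\lceil\psi_\beta^{-2/(1+\beta)}\rceil$. Uniformly over $\mathcal P_\beta$,*

$$\Delta_{\rm cov}(\widehat C^{(s)})+\Delta_{\rm wid}(\widehat C^{(s)})\lesssim\psi_\beta .$$

The proof is in Section S.3. For $\beta=1$ and $L\ge n$, the ensemble size is of order $(n/\log L)^{2/5}$. Thus a grid on the simplex is more than a computational device: a coarse grid has a better rate than the simplex itself.

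## 4 Validity First Aggregation

Algorithm 1 requires knowledge of $\beta$, covers only approximately, and is analyzed only for $\beta\le1$. We now remove all three limitations.

Given $\theta\in\Theta$, draw $s$ indices independently with probabilities $\theta_1,\dots,\theta_L$, and let $\theta^{(s)}\in\Theta_s$ be the vector of their frequencies. Write $\mathbb E_*$ for the expectation over this draw alone. For $J\ge1$, define

$$
G^{s,J}_\theta(t)=\sum_{j=1}^Jc_j\,\mathbb E_*\widehat F_{\theta^{(js)}}(t),\qquad c_j=\prod_{l\in[J],\,l\ne j}\frac{j}{j-l}.\tag{2}
$$

This estimates $F_\theta(t)$ by extrapolating from ensembles of sizes $s,2s,\dots,Js$ to infinite size. Each expectation in (2) is a Bernstein polynomial in $\theta$, and combining such polynomials to cancel bias goes back to Butzer (1953). The purpose is the same as in Horowitz's (1992) smoothing of the maximum score criterion, where exponents of the same form as in (1) arise.

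> **Algorithm 2: Extrapolated ensembles with recalibration**
>
> **Input:** $\mathcal D_1,\mathcal D_2,\mathcal D_3$, the dictionary, and $\alpha$.
>
> 1. (Candidates) For each $s,J\in[L\wedge n]$, minimize $t\ge0$ over pairs $(\theta,t)$ with $\theta\in\Theta$ and $G^{s,J}_\theta(t)\ge1-\alpha$. Call the resulting weight vector $\widehat\theta_{s,J}$. Add $\widehat\theta$ from Section 2 to this list.
> 2. (Selection) Choose the candidate whose conformal half-width on $\mathcal D_2$ is smallest.
> 3. (Calibration) Recompute its half-width on $\mathcal D_3$, and return the band as $\widehat C^{\rm ext}$.

The minimum in step 1 is attained. Indeed, $G^{s,J}_\theta$ is a right-continuous step function that equals $1$ for large $t$, and its jumps lie in a finite set that does not depend on $\theta$.

**Theorem 4.** *For every $P$, $\Delta_{\rm cov}(\widehat C^{\rm ext})=0$. For every $\beta\ge0$, uniformly over $\mathcal P_\beta$,*

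$$\Delta_{\rm wid}(\widehat C^{\rm ext})\lesssim\psi_\beta .$$

See Section S.3 for the proof.

## 5 Optimality and Comparison of the Methods

**Theorem 5.** *Let $\beta\ge0$, and let $M$ exceed a constant depending only on $\alpha$ and $\beta$. Then*

$$\inf_{\widehat C}\ \sup_{\mathcal P_\beta}\ \big\{\Delta_{\rm cov}(\widehat C)+\Delta_{\rm wid}(\widehat C)\big\}\asymp\psi_\beta .$$

*The infimum is over all measurable, possibly randomized, prediction sets built from the dictionary and the $3n$ observations.*

The proof is in Section S.4. The sets need not be intervals, have constant width, or be centered in the convex hull. Since Algorithm 2 attains the rate, exact validity costs at most a constant factor.

**Table 1.** Worst-case slack over $\mathcal P_1$ when $L\ge n$ and $\log L=o(n)$. The earlier bound $\sqrt{L/n}$ is vacuous in this range.

| Method | Coverage slack | Width slack |
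|---|---|---|
| EFCP over $\Theta$ | $\asymp(\log L/n)^{1/3}$ | $\lesssim n^{-1/2}$ |
| VFCP over $\Theta$ | $0$ | $\asymp(\log L/n)^{1/3}$ |
| Algorithm 1 | $\lesssim(\log L/n)^{2/5}$ | $\lesssim(\log L/n)^{2/5}$ |
| Algorithm 2 | $0$ | $\asymp(\log L/n)^{2/5}$ |

For Lipschitz densities the transition is at $L\asymp n^{2/5}$. If $L=O(n^{2/5})$, then $\psi_0\asymp\psi_1$ and width minimization is rate optimal. If $L/n^{2/5}\to\infty$ and $\log L=o(n)$, then $\psi_1=o(\psi_0)$, and Theorem 2 shows that neither EFCP nor VFCP over the simplex is rate optimal.

## 6 Summary and Future Directions

We have found the optimal rate of convex aggregation for fixed width prediction bands, together with an exactly valid method that attains it adaptively. For large dictionaries, minimizing the empirical width over the simplex is suboptimal.

Two questions remain. First, our results concern statistical accuracy only. The algorithms involve exhaustive or nonconvex searches, and we do not know whether $\psi_\beta$ can be attained in polynomial time. Second, the lower bound in Theorem 5 uses conditional densities whose shape varies with $x$. The minimax rate for additive independent noise may be smaller, although Theorem 2 shows that width minimization is suboptimal there too.

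---

# Supplement

The proofs use three auxiliary results, Propositions 2–4, which are stated and proved in Section S.5. For real $s\ge1$, put

$$
R(s)=(s\wedge L)^{1/4}\sqrt{\frac{\log\{eL/(s\wedge L)\}}{n}},\qquad
p_\beta=\begin{cases}L,&L\le n^\gamma,\\ \{n/\log(eL/n^\gamma)\}^{\gamma},&L>n^\gamma .\end{cases}
$$

## S.1 Proof of Theorem 1

In this section we assume (A1) and $|\mu_\ell|\le a$ for some $a\in(0,1]$. Constants do not depend on $a$. Write $\rho_\theta(x,y)=|y-\mu_\theta(x)|$.

**Lemma 1.** *Let $h=a/\sqrt s$. Let $\nu$ be a probability measure such that $\nu(\rho_{\theta'}\in I)\le\kappa$ for all $\theta'\in\Theta_s$ and all intervals $I$ of length $5h$. Then, for all $\theta\in\Theta$ and $t\ge0$,*

$$\mathbb E_*\,\nu(B_{\theta,t}\,\triangle\,B_{\theta^{(s)},t})\le8\kappa .$$

*Proof.* For each $x$, the variable $\mu_{\theta^{(s)}}(x)$ has mean $\mu_\theta(x)$ and variance at most $h^2$. Hence, at every point $(x,y)$,

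$$\mathbb P_*(|\rho_{\theta^{(s)}}-\rho_\theta|\ge u)\le h^2/u^2 .$$

Let $I$ have length $h$. At any point where $\rho_\theta\in I$, the value $\rho_{\theta^{(s)}}$ lies within $2h$ of $I$ with probability at least $3/4$. Integrating with respect to $\nu$ gives $\nu(\rho_\theta\in I)\le4\kappa/3$.

A point lies in the symmetric difference only if $|\rho_{\theta^{(s)}}-\rho_\theta|\ge|\rho_\theta-t|$. This has probability at most $1\wedge h^2/(\rho_\theta-t)^2$. Summing over the intervals $t\pm[jh,(j+1)h]$, $j\ge0$, bounds the expectation by $2(4\kappa/3)(1+\pi^2/6)\le8\kappa$. ∎

Taking $\nu=P$ and $\kappa=5Mh$ gives

$$\mathbb E_*P(B_{\theta,t}\,\triangle\,B_{\theta^{(s)},t})\le40Ma/\sqrt s.\tag{E.1}$$

For $\nu=P_n$ we may take $\kappa=5Mh+2D(\Theta_s)$. Comparing $\widehat F_\theta-F_\theta$ with $\mathbb E_*(\widehat F_{\theta^{(s)}}-F_{\theta^{(s)}})$ then yields the deterministic inequality

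$$D(\Theta)\le17D(\Theta_s)+80Ma/\sqrt s.\tag{E.2}$$

**Lemma 2.** *For integers $d\ge2$ and $s\ge1$, with $C_d$ depending only on $d$ and $M$,*

$$\mathbb ED(\Theta_s)\le C_d\{R(1)+s^{-d}+\sqrt a\,R(s)+\sqrt s\,R(s)^2\}.$$

*Proof.* Let $H(u)=\log|\Theta_u|=\log\binom{L+u-1}{u}$. This function is nondecreasing, with $\log(u+1)\le H(u)\le u\log L$ and $H(2u)\le2H(u)$. The usual binomial bound gives

$$H(u)\le2u\log(eL/u)\quad(u\le L),\qquad H(u)\le2L\log(eu/L)\quad(u\ge L).$$

Put $w(u)=u^{-1/4}\sqrt{H(u)/n}$. For $u\le s\wedge L$ we have $w(u)\le\sqrt2R(u)$. For $L<u\le s$ we have

$$w(u)\le\sqrt2R(s)(L/u)^{1/4}\sqrt{1+\log(u/L)}.$$

Together with Proposition 2(i), these bounds give

$$\sum_{j\ge0:\,2^j\le s}w(2^j)\lesssim R(s).\tag{E.3}$$

Let $\mathcal C_u$ consist of the empty set, the whole space, and the bands $B_{\theta,t}$ with $\theta\in\Theta_u$ and $t=F_\theta^{-1}(i/u^d)$ for integers $0<i<u^d$. Then $\log|\mathcal C_u|\le(d+1)H(u)$. By monotonicity in $t$,

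$$D(\Theta_s)\le s^{-d}+\max_{B\in\mathcal C_s}|(P_n-P)(B)|.$$

By (E.1), every band differs from some member of $\mathcal C_u$ on a set of $P$-measure at most $40Ma/\sqrt u+u^{-2}$. Fix such an approximation map for each $u$. Send each $B\in\mathcal C_s$ successively into $\mathcal C_u$ for $u=2^{\lfloor\log_2s\rfloor},\dots,2,1$. The chain ends in $\mathcal C_1$, where $P_n=P$.

The link ending in $\mathcal C_u$ is determined by its starting set, so it has at most $\exp\{2(d+1)H(u)\}$ possible values. For $N\ge2$ functions $g$ bounded by $1$ with second moments at most $v$, Bernstein's inequality gives

$$\mathbb E\max_g|(P_n-P)g|\lesssim\sqrt{v\log N/n}+\log N/n.$$

The expected maximum over the links ending in $\mathcal C_u$ is therefore at most

$$C_d\{\sqrt a\,w(u)+u^{-1/2}R(1)+\sqrt u\,w(u)^2\}.$$

Summing over dyadic $u\le s$ and using (E.3) proves the lemma. ∎

Take $a=1$ and $d=\lceil\beta\rceil+2$. Lemma 2 and Proposition 2(iii) give

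$$\mathbb ED(\Theta_s)\lesssim\psi_\beta\qquad\text{whenever }s\asymp\psi_\beta^{-2/(1+\beta)},\tag{E.4}$$

because then $R(s)\lesssim\psi_\beta$ and $\sqrt s\,\psi_\beta\lesssim1$.

Next let $\psi_0^2\le a\le1$, and take $d=2$ and $s=\lceil a/\psi_0^2\rceil$. Lemma 2, Proposition 2(iii) and (E.2) give

$$\mathbb ED(\Theta)\lesssim R(1)+\psi_0^4/a^2+\sqrt a\,\psi_0.\tag{E.5}$$

With $a=1$, this proves $\mathbb ED(\Theta)\lesssim\psi_0$. The coverage statements follow from $P(\widehat C^{\rm EF})\ge r/n-D(\Theta)$ and the bounded differences inequality.

Since $T_{\widehat\theta}\le T_\theta$ for every $\theta$, Proposition 3(iii) bounds the width slack of EFCP. For VFCP, apply Proposition 3(ii) with $G_\theta=n\widehat F_\theta/(n+1)$ and $\varepsilon=D(\Theta)+1/n$. This gives

$$\mathbb EQ_{\widehat\theta}\le Q^*+C\psi_0.\tag{E.6}$$

Proposition 3(iii), applied to $\mathcal D_2$ conditionally on $\mathcal D_1$, completes the proof. ∎

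## S.2 Proofs of Proposition 1 and Theorem 2

### Proof of Proposition 1

Apply Proposition 4 with $p=L$, so that $k\asymp L$ and $h=1/(2\sqrt L)$. Let $X$ be uniform on $[k]$, let $\mu_\ell(j)=v_\ell(j)$, and let $Y$ be independent and uniform on $[-h,h]$.

If the $X_i$ take at least $r$ distinct values, some $\mu_\theta$ interpolates $r$ observations. Then $T_{\widehat\theta}=0$ and the coverage is zero. Otherwise, at least $n-r+1\ge\alpha n/2$ pairs of the $X_i$ coincide. The expected number of coinciding pairs is at most $n^2/(2k)$, so this event has probability at most $n/(\alpha k)$. ∎

### Proof of Theorem 2

Write $\psi=\psi_0$. The growth conditions imply that, as $n\to\infty$,

$$\psi\to0,\qquad R(1)=o(\psi),\qquad 1/p_0=o(\psi),\qquad n\psi^2\ge n^{1/5}.\tag{E.7}$$

For $L\le n^{2/3}$, this follows from $\psi=L^{1/4}/\sqrt n$ and $p_0=L$. For $L>n^{2/3}$, use $\psi\ge n^{-1/3}$, $p_0=\psi^{-2}$ and $R(1)^2\le\psi^3+(\log n)/n$.

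**Construction.** Apply Proposition 4 with $L-1$ vectors and $p=p_0\wedge(L-1)$. Set $h=1/(4\sqrt p)$, so that the convex hull of the vectors $v_\ell/2$ contains $[-h,h]^k$. By Proposition 2(ii),

$$hk/n\asymp\psi^2,\qquad nh/k\asymp h^2/\psi^2\gtrsim1.\tag{E.8}$$

Let $X=(X',\sigma)$ be uniform on $[k]\times\{-1,1\}$, and let $Y\sim N(0,1)$ be independent of $X$. Let $q$ be the $(1-\alpha)$-quantile of $|Y|$. For a constant $\varepsilon>0$ chosen below, set $b=\sqrt{\varepsilon\psi}$ and $t_0=q-\varepsilon\psi$. The dictionary is

$$\mu_L=0,\qquad\mu_\ell(j,\sigma)=b\sigma+v_\ell(j)/2\quad(\ell<L).$$

It is bounded by $1$ for large $n$.

Let $g_t(u)=\mathbb P(|Y-u|\le t)$ and $F_0(t)=g_t(0)$. With $\phi$ the standard normal density, $g_t'(u)=-2\phi(u)e^{-t^2/2}\sinh(ut)$. Hence $F_\theta\le F_0$ for all $\theta$, and $Q^*=q$. Moreover,

$$cu^2\le F_0(t)-g_t(u)\le u^2\qquad\text{for }|u|\le1,\ t\in[q/2,q+1].\tag{E.9}$$

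The function $F_0$ is concave and $1$-Lipschitz.

**Coverage of EFCP.** For every $\omega\in\{-1,1\}^k$, the function $(j,\sigma)\mapsto b\sigma+\omega_jh$ lies in the convex hull of the dictionary. Let $Z$ be the largest empirical coverage among bands with these centers and half-width $t_0$. Define

$$A_i^\pm=\mathbf 1\{|Y_i-b\sigma_i\mp h|\le t_0\},\qquad S_j=\sum_{i=1}^n\mathbf 1\{X_i'=j\}(A_i^+-A_i^-).$$

Optimizing each sign separately gives

$$Z=\frac1{2n}\sum_{i=1}^n(A_i^++A_i^-)+\frac1{2n}\sum_{j=1}^k|S_j|.$$

By (E.9), the first term has mean at least $F_0(t_0)-b^2-h^2\ge1-\alpha-2\varepsilon\psi-h^2$.

The summands of $S_j$ are i.i.d. with values in $\{0,\pm1\}$. They are symmetric, because $(Y,\sigma)\mapsto(-Y,-\sigma)$ exchanges $A^+$ and $A^-$. Thus $V:=\mathbb ES_j^2\asymp nh/k$ and $\mathbb ES_j^4\le V+3V^2$. Hölder's inequality and (E.8) give

$$\mathbb E|S_j|\ge V^{3/2}/(V+3V^2)^{1/2}\gtrsim\sqrt{nh/k}.$$

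For large $n$, the second term of $Z$ therefore has mean at least $c_1\psi$, where $c_1>0$ does not depend on $\varepsilon$.

Choose $\varepsilon=c_1/4$. Since $h^2=o(\psi)$, we get $\mathbb EZ\ge r/n+\varepsilon\psi$ for large $n$. The bounded differences inequality and (E.7) now give

$$\mathbb P(T_{\widehat\theta}>t_0)\le\mathbb P(Z<r/n)\le e^{-2\varepsilon^2n\psi^2}=o(\psi).\tag{E.10}$$

On the complementary event, $P(\widehat C^{\rm EF})\le F_0(t_0)\le1-\alpha-c_2\psi$ for some $c_2>0$. This proves the first claim.

**Width of VFCP.** For $a\in(0,1)$, let $\Theta(a)=\{\theta\in\Theta:\theta_L\ge1-a\}$. The corresponding functions form the convex hull of $a\mu_1,\dots,a\mu_L$. For fixed $a$, (E.5) and (E.7) give

$$\mathbb ED(\Theta(a))\le C\{\sqrt a+o(1)\}\psi.$$

By Markov's inequality, we can fix $a$ so small that $D(\Theta(a))<c_2\psi$ with probability at least $2/3$ for large $n$. On this event, every $\theta\in\Theta(a)$ has $\widehat F_\theta(t_0)<1-\alpha$, and hence $T_\theta>t_0$.

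Combining this with (E.10), we have $\widehat\theta\notin\Theta(a)$ with probability at least $1/2$. In that case $\int\mu_{\widehat\theta}^2\,dP_X\ge a^2b^2$, because $\sigma$ is centered and independent of $X'$. Then (E.9) gives, for some $c_3>0$,

$$F_{\widehat\theta}(t)\le F_0(t)-c_3\psi\qquad\text{for }t\in[q/2,q+1].\tag{E.11}$$

The half-width of VFCP is $F_{\widehat\theta}^{-1}(U)$, where $U\sim\mathrm{Beta}(r,n+1-r)$ is independent of $\mathcal D_1$. It is always at least $F_0^{-1}(U)$. When (E.11) holds and $F_0^{-1}(U)\in[q/2,q+1/2]$, it is at least $F_0^{-1}(U)+c_3\psi$. The condition on $U$ has probability tending to one. Finally, Jensen's inequality gives $\mathbb EF_0^{-1}(U)\ge F_0^{-1}(r/(n+1))\ge q$. The expected half-width is therefore at least $q+c_3\psi/4$ for large $n$. ∎

## S.3 Proofs of Theorems 3 and 4

**Lemma 3.** *Let $J=\max\{1,\lceil\beta\rceil\}$. On $\mathcal P_\beta$, for all $\theta$, $t$ and $s$,*

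$$\Big|\sum_{j=1}^Jc_j\,\mathbb E_*F_{\theta^{(js)}}(t)-F_\theta(t)\Big|\lesssim s^{-(1+\beta)/2}.$$

*Proof.* For $\beta=0$ this follows from (E.1). Let $\beta>0$ and fix $x$. Put $g(u)=\int_{u-t}^{u+t}f(y\mid x)\,dy$. By (A3), $g^{(J)}$ is Hölder with exponent $\beta+1-J$ and constant $2M$.

Let $u=\mu_\theta(x)$ and $\xi_m=\mu_{\theta^{(m)}}(x)-u$. The variable $\xi_m$ is an average of $m$ i.i.d. centered variables bounded by $2$. Hoeffding's inequality gives $\mathbb E_*|\xi_m|^{1+\beta}\lesssim m^{-(1+\beta)/2}$. By Taylor's theorem,

$$\mathbb E_*g(u+\xi_m)=g(u)+\sum_{i=1}^J\frac{g^{(i)}(u)}{i!}\,\mathbb E_*\xi_m^i+O(m^{-(1+\beta)/2}),$$

uniformly in $x$, $\theta$ and $t$.

Expanding the power shows that $\mathbb E_*(m\xi_m)^i$ is a polynomial in $m$ of degree at most $i/2$, with no constant term. The sum over $i$ is thus a linear combination of $m^{-1},\dots,m^{-(J-1)}$, with coefficients that do not depend on $m$. It is zero if $J=1$.

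The $c_j$ are the Lagrange weights for evaluation at $0$ from the nodes $1,1/2,\dots,1/J$. Therefore $\sum_jc_j=1$, and $\sum_jc_jj^{-l}=0$ for $1\le l<J$. Setting $m=js$ and summing with weights $c_j$ cancels the sum over $i$. Integrating over $x$ proves the lemma. ∎

### Proof of Theorem 3

The coverage slack is at most $\mathbb ED(\Theta_s)$, which is $O(\psi_\beta)$ by (E.4).

For the width, fix $\theta\in\Theta$. Since $J=1$, Lemma 3 provides a nonrandom $\theta'\in\Theta_s$ with $F_{\theta'}(Q_\theta)\ge1-\alpha-C\psi_\beta$. Parts (i) and (iii) of Proposition 3 give

$$\mathbb E\operatorname{Width}(\widehat C^{(s)})\le2\,\mathbb ET_{\theta'}\le2Q_\theta+C\psi_\beta .$$

Take the infimum over $\theta$. ∎

### Proof of Theorem 4

Conditionally on $\mathcal D_1$ and $\mathcal D_2$, the output is a split conformal band, so its coverage is at least $1-\alpha$.

We claim that some candidate $\widetilde\theta$ in step 1 satisfies $\mathbb EQ_{\widetilde\theta}\le Q^*+C\psi_\beta$. If $L\le n^\gamma$, then $\psi_\beta=\psi_0$, and $\widehat\theta$ works by (E.6).

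If $L>n^\gamma$, take $s=\lfloor p_\beta\rfloor$ and $J=\max\{1,\lceil\beta\rceil\}$. We may assume $n^\gamma\ge J$. Otherwise $n$ is bounded, and the claim follows from $Q_\theta\lesssim1$. Thus $s,J\le n^\gamma\le L\wedge n$, so $\widehat\theta_{s,J}$ is a candidate. By Proposition 2(ii), $s\asymp\psi_\beta^{-2/(1+\beta)}$. Lemma 3 and (E.4) give

$$\mathbb E\sup_{\theta,t}|G^{s,J}_\theta(t)-F_\theta(t)|\lesssim s^{-(1+\beta)/2}+\sum_{j=1}^J\mathbb ED(\Theta_{js})\lesssim\psi_\beta .$$

The claim now follows from Proposition 3(ii).

There are at most $L^2+1$ candidates, and they are independent of $\mathcal D_2$. By the DKW inequality and a union bound, the expected uniform error of their empirical distribution functions on $\mathcal D_2$ is $O(R(1))=O(\psi_\beta)$. Proposition 3(ii) shows that the selected vector $\check\theta$ satisfies

$$\mathbb EQ_{\check\theta}\le\mathbb EQ_{\widetilde\theta}+C\psi_\beta .$$

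By Proposition 3(iii), calibration on $\mathcal D_3$ adds at most $O(n^{-1/2})$ to the expected half-width. ∎

## S.4 Proof of Theorem 5

Theorem 4 gives the upper bound. For the lower bound we use Assouad's method.

Apply Proposition 4 with $p=p_\beta$, so that $h=1/(2\sqrt{p_\beta})\le1/2$. Let $X$ be uniform on $[k]$, and let $\mu_\ell(j)=v_\ell(j)$. By Proposition 2(ii),

$$hk/n\asymp\psi_\beta^2,\qquad\psi_\beta\le(2h)^{1+\beta}.\tag{E.12}$$

**The distributions.** Put $\lambda=\min\{\alpha,1-\alpha\}/4$. Fix a positive, even density $f_0$ with finite variance and bounded derivatives of all orders. Choose it to be nonincreasing on $[0,\infty)$, equal to $\lambda$ on $[1/4,7/4]$, and such that $\int_{-1}^1f_0=1-\alpha$. This is possible because $2\lambda<1-\alpha$ and $3\lambda/2<\alpha$.

Fix a smooth, nonzero function $\zeta$ supported on $[-1/2,1/2]$, with values in $[0,1]$. For a small constant $c_0>0$, set

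$$\delta=\frac{c_0\psi_\beta}{h},\qquad g(y)=\delta\Big\{\zeta\Big(\frac{y-1}h\Big)-\zeta\Big(\frac{y+1}h\Big)\Big\},\qquad\eta=\delta h\int\zeta\ \asymp\psi_\beta .$$

For $\omega\in\{-1,1\}^k$, let $P_\omega$ have conditional densities $f(y\mid j)=f_0(y)+\omega_jg(y)$.

By (E.12), $\delta\le c_02^{1+\beta}h^\beta$. For small $c_0$ we therefore have $\delta\le\lambda/2$ and $f_0/2\le f(\cdot\mid j)\le2f_0$. When $\beta>0$, the Hölder constant in (A3) is also bounded. All quantiles $Q_\theta$ lie in a fixed compact subset of $(0,\infty)$. Hence every $P_\omega$, with this dictionary, belongs to $\mathcal P_\beta$ for large $M$.

If $\omega$ and $\omega'$ differ in one coordinate, then

$$\chi^2(P_\omega,P_{\omega'})\le\frac{8}{\lambda k}\int g^2\le\frac{16\delta^2h}{\lambda k}\lesssim\frac{c_0^2}{n}.$$

For small $c_0$, Pinsker's inequality shows that the laws of $3n$ observations are at total variation distance at most $1/2$.

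**The oracle.** Some $\theta$ satisfies $\mu_\theta(j)=\omega_jh$ for all $j$. Take $t=1-\eta/(2\lambda)$, and note that $\eta/(2\lambda)\le h/4$. The interval $[\omega_jh-t,\,\omega_jh+t]$ has both endpoints in the region where $f_0=\lambda$, so its $f_0$-mass is $1-\alpha-\eta$. It contains the positive bump of $\omega_jg$ and misses the negative one. Its conditional probability is thus exactly $1-\alpha$, and

$$2Q^*\le2-\eta/\lambda.\tag{E.13}$$

**An arbitrary procedure.** We have $f_0\ge\lambda$ on $[-1,1]$ and $f_0\le\lambda$ elsewhere. Hence every measurable $A\subseteq\mathbb R$ satisfies

$$\lambda\operatorname{Leb}(A)-\int_Af_0\ge2\lambda-(1-\alpha).$$

Apply this to each section $\widehat C(j)$, and put $\Gamma_j=\int_{\widehat C(j)}g\in[-\eta,\eta]$. Together with (E.13), this gives

$$\lambda\{\operatorname{Width}(\widehat C)-2Q^*\}+\{1-\alpha-P_\omega(\widehat C)\}\ge\eta-\frac1k\sum_{j=1}^k\omega_j\Gamma_j .$$

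Pair the vectors $\omega$ that differ only in coordinate $j$. The total variation bound shows that the average of $\omega_j\mathbb E_\omega\Gamma_j$ over $\omega$ is at most $\eta/2$. Consequently $\lambda\Delta_{\rm wid}+\Delta_{\rm cov}\ge\eta/2$ for some $\omega$. Since $\lambda<1$, the result follows. ∎

## S.5 Some Useful Propositions

**Proposition 2.**

*(i) For $1\le u\le v\le L$, we have $R(u)\le R(v)(u/v)^{1/4}\sqrt{1+\log(v/u)}$.*

*(ii) We have $1\le p_\beta\le L$ and $\psi_\beta\le R(p_\beta)\le\sqrt2\,\psi_\beta$. Also $\psi_\beta\le p_\beta^{-(1+\beta)/2}$, with equality if $L>n^\gamma$.*

*(iii) If $1\le s\lesssim\psi_\beta^{-2/(1+\beta)}$, then $R(s)\lesssim\psi_\beta$. In particular, $n^{-1/2}\le R(1)\lesssim\psi_\beta$.*

*Proof.* Part (i) follows from $\log(eL/u)\le\log(eL/v)\{1+\log(v/u)\}$.

Part (ii) is immediate when $L\le n^\gamma$. Otherwise, let $\Lambda=\log(eL/n^\gamma)\in[1,n]$. Then $\log(eL/p_\beta)=\Lambda+\gamma\log\Lambda\in[\Lambda,2\Lambda]$, and

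$$p_\beta^{1/4}\sqrt{\Lambda/n}=p_\beta^{-(1+\beta)/2}=\psi_\beta.$$

For (iii), part (i) shows that $R$ is nondecreasing up to an absolute factor. It is constant on $[L,\infty)$, and $R(Ks)\le K^{1/4}R(s)$ for $K\ge1$. Now apply (ii). ∎

**Proposition 3.** *Assume (A1) and (A2).*

*(i) If $t,\varepsilon\ge0$ and $F_\theta(t)\ge1-\alpha-\varepsilon$, then $Q_\theta\le t+C\varepsilon$.*

*(ii) Suppose $|G_\theta(t)-F_\theta(t)|\le\varepsilon$ for all $\theta\in\Theta'$ and $t\ge0$. If $(\bar\theta,\bar t)$ minimizes $t\ge0$ subject to $\theta\in\Theta'$ and $G_\theta(t)\ge1-\alpha$, then $Q_{\bar\theta}\le\inf_{\theta\in\Theta'}Q_\theta+C\varepsilon$.*

*(iii) For every fixed $\theta$, we have $\mathbb ET_\theta\le Q_\theta+C/\sqrt n$.*

*Proof.* Markov's inequality gives $Q_\theta\le1+M/\sqrt\alpha$, so (i) and (ii) are trivial if $\varepsilon\ge M^{-2}$.

If $\varepsilon<M^{-2}$, then (A2) gives $F_\theta(t)<1-\alpha-\varepsilon$ for $t<Q_\theta-M\varepsilon$. This proves (i). It also gives $F_\theta(Q_\theta+M\varepsilon)\ge1-\alpha+\varepsilon$. Hence $\bar t\le Q_\theta+M\varepsilon$ for every $\theta\in\Theta'$. Applying (i) to $(\bar\theta,\bar t)$ proves (ii).

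For (iii), note that $T_\theta$ is the least $t$ with $n\widehat F_\theta(t)/(n+1)\ge1-\alpha$. Let $\varepsilon=D(\{\theta\})+1/n$, so that $\mathbb E\varepsilon^2\lesssim1/n$ by the DKW inequality. As above, $T_\theta\le Q_\theta+M\varepsilon$ when $\varepsilon<M^{-2}$. The complementary event has probability $O(1/n)$. Moreover,

$$T_\theta\le1+\Big\{\sum_{i=1}^nY_i^2/(n-r+1)\Big\}^{1/2},\qquad n-r+1=\lfloor\alpha(n+1)\rfloor\ge\alpha n/2.$$

Thus $\mathbb ET_\theta^2\lesssim1$, and the Cauchy–Schwarz inequality finishes the proof. ∎

The last proposition is known in essence (Mendelson and Schechtman, 2004; Litvak et al., 2005). We include a short proof by the $\varepsilon$-net method of Naszódi (2019).

**Proposition 4.** *For $L\ge2$ and $1\le p\le L$, there are an integer $k\asymp p\log(eL/p)$ and vectors $v_1,\dots,v_L\in[-1,1]^k$ whose convex hull contains $[-h,h]^k$, where $h=1/(2\sqrt p)$. The constants are absolute.*

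*Proof.* We use the $\varepsilon$-net theorem (Blumer et al., 1989). It states that for any probability measure on $\mathbb R^k$ and $0<\varepsilon\le1/2$, some set of at most $Ck\varepsilon^{-1}\log(1/\varepsilon)$ points of its support meets every closed halfspace of measure at least $\varepsilon$.

Let $k=mN$, and split the coordinates into $N$ blocks of size $m$. Let $W$ be uniform on $\{-1,1\}^k$, and fix a nonzero $u\in\mathbb R^k$. On each block $I$, symmetry and the Paley–Zygmund inequality show that

$$\langle W_I,u_I\rangle\ge\|u_I\|_2/2\ge\|u_I\|_1/(2\sqrt m)$$

with probability at least $3/32$. By independence, the halfspace $\{v:\langle v,u\rangle\ge\|u\|_1/(2\sqrt m)\}$ has probability at least $(3/32)^N$.

The $\varepsilon$-net theorem therefore provides at most $C_0m16^N$ sign vectors meeting all these halfspaces, for an absolute constant $C_0\ge1$. Comparing support functions, their convex hull contains the cube of half-side $1/(2\sqrt m)$.

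If $L\ge16C_0$, choose

$$m=\lfloor\min\{p,\,L/(16C_0)\}\rfloor,\qquad N=\lfloor\log_{16}\{L/(C_0m)\}\rfloor.$$

Then $1\le m\le p$, $m\asymp p$, $N\ge1$ and $N\asymp\log(eL/p)$. At most $L$ vectors are used, and we repeat some if necessary. If $L<16C_0$, take $k=1$ and the vectors $\pm1$. ∎
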